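# Additive regression components under informative censorship: identification, minimax rate and asymptotic normality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study additive regression for a right-censored response when the censoring depends both on the covariates and on unobserved causes of failure. If these causes enter the survival probability additively, the components are identified without an instrument, a copula model or any smoothness of the censoring law in the covariates. Two active covariates can suffice, while one does not. The minimax rate is $n^{-k/(2k+1)}+n^{-s/(2s+3)}$ in every dimension $d\ge2$, where $k$ is the smoothness of the components and $s$ that of a single function of time. We also prove asymptotic normality and derive confidence intervals.

## 1. Introduction

A prediction rule for the risk of a disease usually involves many factors, and it is fitted on a cohort that some subjects leave early. Additive models deal with the first difficulty, since their components can be estimated at the univariate rate (Stone, 1985). Debbarh and Viallon (2006) dealt with both. They applied marginal integration (Newey, 1994; Linton and Nielsen, 1995) to Kaplan–Meier weighted responses and obtained a normal limit at that rate. Their censoring time is independent of the response and the covariates, and their design density has a number of derivatives that grows with the dimension.

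The independence assumption is the serious one, even in the conditional form of Beran (1981). Frail subjects often drop out sooner, and frailty is seldom fully recorded. Without further structure the survival function is then not identified (Tsiatis, 1975). The known remedies are of three kinds.

- The copula of the two times is known (Zheng and Klein, 1995) or parametric (Czado and Van Keilegom, 2023; Deresa and Van Keilegom, 2024).
- The censoring time obeys a regression model of its own (Heckman and Honoré, 1989; Abbring and van den Berg, 2003; Lee and Lewbel, 2013).
- Some covariate is excluded from one of the two times. This identifies Archimedean models (Hiabu, Lo and Wilke, 2025; Tedesco, 2026) and, for a general copula, ratios of covariate effects (Shih, Lo and Wilke, 2026).

With no restriction on the censoring, bounds are available (Willems, Beyhum and Van Keilegom, 2025).

We show that additivity is itself a remedy. Suppose that the unrecorded risk factors enter the model in the same additive way as the recorded ones. Then their whole effect on the observed hazard passes through one unknown function of time, and only one choice of this function is compatible with additivity. This leads to an estimator based on a product-limit recursion and a convex program. We prove that its rate is minimax and that it is asymptotically normal. When the function of time is smooth enough, or when nobody drops out at the very beginning of the study, the rate is that of a univariate regression without censoring. The rate requires no smoothness of the design density.

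Several ingredients have precedents. The absence of additive interaction with a hidden variable is used, together with an instrument, by Wang and Tchetgen Tchetgen (2018); see also Tchetgen Tchetgen and Wirth (2017). Escanciano, Jacho-Chávez and Lewbel (2016) replace an instrument by nonlinearity. Recovering a scale from the behaviour at time zero appears in Heckman and Honoré (1989) and Horowitz (1999). Our recursion combines the least squares increments of Aalen (1989) with product integration (Gill and Johansen, 1990). To our knowledge, the identification result and the rate are new.

Section 2 presents the model and the estimator, and Section 3 the results. Section 4 gives confidence intervals and an example. The proofs are in Section 5.

## 2. Notations

Let $Y>0$ be the time of interest, $C$ the censoring time and $X\in[0,1]^d$, $d\ge2$, a covariate with density $f$. We observe $n$ independent copies of $(Z,\delta,X)$, where $Z=Y\wedge C$ and $\delta=\mathbb I\{Y\le C\}$. The period under study is $[0,1]$, and $Y$ may exceed it. Identities between conditional laws are understood to hold for every $x$.

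The censoring has two sources, an informative drop-out time $D$ and an ordinary censoring time $C'$:
$$C=D\wedge C',\qquad D\perp X,\qquad C'\perp(Y,D)\mid X. \tag{2.1}$$
The drop-out time is treated as one more variable in the additive model:
$$P(Y>t\mid X=x,D=v)=\sum_{\ell=1}^d\eta_\ell(t,x_\ell)+\eta_0(t,v),\qquad 0\le t\le1. \tag{2.2}$$
The function $\eta_0$ is unknown. The components are normalized by $\int\eta_\ell(t,z)q_\ell(z)dz=0$, for given bounded densities $q_1,\dots,q_d$ on $[0,1]$.

**Remark 1.** Let $W$ be an unobserved random element of any dimension, independent of $X$, such that $Y\perp C\mid(X,W)$. Suppose that $P(Y>t\mid X,W)$ is additive in $X_1,\dots,X_d,W$, and that the hazard of $C$ is a sum $\gamma_1(t,X)+\gamma_2(t,W)$ of nonnegative terms. Then (2.1)–(2.2) hold, with $C'$ and $D$ generated by $\gamma_1$ and $\gamma_2$. Conditionally independent censoring is the case $D=\infty$.

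Fix a probability measure $\nu$ on $(0,1]$ and set $\psi(y)=\nu([0,y))$. A point mass gives a survival probability, and Lebesgue measure gives the restricted mean. Fix also $\ell$ and $z\in[0,1]$. Our target is the $\ell$-th component of $\mathbb E(\psi(Y)\mid X)$,
$$\eta_{\psi,\ell}(z)=\int\eta_\ell(t,z)\,\nu(dt).$$
The marginal integration functional is
$$\mathcal Ig=\int g(z,x_{-\ell})\prod_{j\ne\ell}q_j(x_j)\,dx_{-\ell}-\int g(x)\prod_jq_j(x_j)\,dx .$$

The observable hazard $\lambda_t(x)$ is defined by
$$P(Z\le t,\delta=1\mid X=x)=\int_0^t\lambda_u(x)P(Z\ge u\mid X=x)\,du. \tag{2.3}$$
Let $\gamma$ be the hazard of $D$, and put
$$A_t(x)=P(Y>t\mid X=x,D>t),\qquad a(t)=\gamma(t)\{A_t(x)-P(Y>t\mid X=x,D=t)\},\qquad \alpha(t)=\int_0^ta .$$
By (2.1)–(2.2), $A_t$ is additive, $\mathcal IA_t=\eta_\ell(t,z)$, and $a(t)$ does not depend on $x$. Our starting point, proved in Section 5.1, is the linear equation
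$$A_t(x)=1+\alpha(t)-\int_0^t\lambda_u(x)A_u(x)\,du. \tag{2.4}$$
We solve its empirical version among additive functions for each candidate $\beta$ for $\alpha$. We then keep the candidate that leaves the smallest non-additive residual.

Divide $[0,1]$ into cells of length $h$, with $1/h$ an integer. For a given $k\ge1$, let $\mathcal S_j$ be the space of functions of $x_j$ that are polynomials of degree less than $k$ on each cell, and let $\mathcal S=\mathcal S_1+\dots+\mathcal S_d$. Set
$$R_i(t)=\mathbb I\{Z_i\ge t\},\qquad N_i(t)=\delta_i\mathbb I\{Z_i\le t\},\qquad \langle g,g'\rangle_{n,t}=\frac1n\sum_iR_i(t)g(X_i)g'(X_i).$$
Let $\hat\Pi_t$ be the projection on $\mathcal S$ for this inner product, $\hat K_t$ its kernel, and $\hat\Pi_t^\perp=\mathrm{Id}-\hat\Pi_t$. If the inner product is degenerate on $\mathcal S$, take $\hat K_t=0$. For a Lipschitz function $\beta$ with $\beta(0)=0$, define recursively
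$$\hat A^\beta_t(x)=1+\beta(t)-\frac1n\sum_i\int_0^t\hat K_u(x,X_i)\hat A^\beta_{u-}(X_i)\,dN_i(u). \tag{2.5}$$
If $\beta=0$ and $\mathcal S$ is replaced by the constants, this is the Kaplan–Meier estimator.

Let $w$ be the vector of indicators of the cubes of side $1/Q$ that partition $[0,1]^d$. The residual is
$$\hat T^\beta(t)=\frac1n\sum_i\int_0^t(\hat\Pi_u^\perp w)(X_i)\hat A^\beta_{u-}(X_i)\,dN_i(u). \tag{2.6}$$

For $s\ge1$, let $\Sigma(s,L)$ be the Hölder ball on $[0,1]$. Its elements have derivatives of orders $0,\dots,\lceil s\rceil-1$ bounded by $L$, and the last one is Hölder with exponent $s-\lceil s\rceil+1$ and constant $L$. The estimator has two steps.

1. With cells of length $h_0$, let $\hat\alpha$ be a measurable minimizer of
$$\|\hat T^\beta\|_*=\sup_{t\le1}\frac{|\hat T^\beta(t)|}{t\vee\tau_n}$$
over $\{\beta\in\Sigma(s,L):\beta(0)=0\}$. The problem is convex, since $\hat T^\beta$ is affine in $\beta$.
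2. With cells of length $h$, set $\hat\eta_{\psi,\ell}(z)=\int\mathcal I\hat A_t^{\hat\alpha}\,\nu(dt)$.

## 3. Hypotheses and Results

Fix $k\ge1$, $s\ge1$ and $L\ge1$. We first list the hypotheses on the law of $(Y,D,C',X)$.

**(C.1)** The hazard of $D$, and that of $C'$ given $X$, exist and are at most $L$ on $[0,1]$ and $[0,1)$ respectively. Moreover $P(Z\ge1\mid X)\ge1/L$.

**(C.2)** $\lambda_t(x)$ exists, is at most $L$, and is $L$-Lipschitz in $t$.

**(C.3)** $\partial_t\eta_j(t,\cdot)\in\Sigma(k,L)$ for all $t$ and $j=1,\dots,d$.

**(C.4)** $\alpha\in\Sigma(s,L)$.

**(F.1)** $1/L\le f\le L$.

The density $f$ and the hazard of $C'$ need only be measurable. For $s=1$, (C.4) follows from (C.1), because $|a|\le\gamma$.

Let $\mathcal A$ be the space of additive functions in $L^2([0,1]^d)$. Our last hypothesis concerns only the law of the observations.

**(A)** $\operatorname{dist}(\lambda_t,\mathcal A)\ge t/L$ for $0<t\le1$.

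This is a mild requirement, because $\lambda_t$ is a ratio of two additive functions.

**Proposition 3.1.** *Assume (2.1), (2.2) and (C.1–3). Then (A) holds for some $L$ if and only if $\lambda_0$ depends on at least two covariates and $\lambda_t\notin\mathcal A$ for every $t>0$. Moreover, $\lambda_t\notin\mathcal A$ whenever $\lambda_t$ is not constant and at least three of the components $\eta_j(t,\cdot)$, $j\geq 1$, are nonzero.*

Let $\mathcal P$ be the class of laws satisfying (2.1), (2.2), (C.1–4), (F.1) and (A). The tuning parameters are subject to the following conditions.

**(H.1)** $h_0\asymp n^{-1/2}\log n$, $\tau_n=n^{-1/(2s+3)}$, and $Q$ is a fixed integer, large enough in terms of $d$ and $L$.

**(H.2)** $h\asymp n^{-1/(2k+1)}$.

**Theorem 3.1.** *Let $r_n=n^{-k/(2k+1)}+n^{-s/(2s+3)}$.*

*(i) Under (H.1–2), uniformly over $\mathcal P$,*
$$\|\hat\alpha-\alpha\|_\infty=O_P(n^{-s/(2s+3)}),\qquad \hat\eta_{\psi,\ell}(z)-\eta_{\psi,\ell}(z)=O_P(r_n).$$

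*(ii) If $L$ is large enough, there is $c>0$ such that, for all large $n$ and every estimator $\tilde\eta$,*
$$\sup_{P\in\mathcal P}P\big(|\tilde\eta-\eta_{\psi,\ell}(z)|\ge c\,r_n\big)\ge1/4 .$$

*(iii) On the subclass where $\alpha$ vanishes on a given interval $[0,t_1]$, $t_1>0$, the minimax rate for $\eta_{\psi,\ell}(z)$ in the same sense is $n^{-k/(2k+1)}$, for every $s\ge1$.*

Thus the univariate rate is attainable on $\mathcal P$ if and only if $s\ge3k$. With no smoothness assumption on $a$, the rate is $n^{-1/5}$. By (iii), any loss is due to the earliest drop-outs.

A consistent estimator cannot have two limits under one law of the data. Part (i) with $k=s=1$ therefore gives the following.

**Corollary 3.1.** *Let two laws satisfy (2.1), (2.2), (C.1–3) and (F.1), and induce the same law of $(Z,\delta,X)$. If this law satisfies (A), they have the same $\alpha$ and the same components $\eta_1,\dots,\eta_d$.*

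The next result shows the limits of this identification.

**Proposition 3.2.** *(i) Without (A), Corollary 3.1 is false, and there is a counterexample with exactly one active covariate. (ii) The constant $\mathbb E\psi(Y)$ is not identified on $\mathcal P$ when $L$ is large.*

For the limit law, put $\mu_t(x)=f(x)P(Z\ge t\mid X=x)$. We need two more conditions.

**(F.2)** For every $t$ and almost every $x_{-\ell}$, the map $x_\ell\mapsto\mu_t(x)$ is continuous at $z$.

**(H.3)** $nh^2/\log n\to\infty$ and $hn^{3/(2s+3)}\to0$.

Condition (H.3) can be met when $s>3/2$, and it follows from (H.2) when $s>3k$. With all integrands evaluated at $x_\ell=z$, set
$$\bar\mu(u)=\int\mu_u\,dx_{-\ell},\qquad \bar\lambda(u)=\frac{\int\lambda_u\mu_u\,dx_{-\ell}}{\bar\mu(u)},\qquad \theta(u)=\frac1{\bar\mu(u)}\int_{[u,1]}e^{-\int_u^t\bar\lambda}\,\nu(dt),$$
$$\sigma_\ell^2(z)=\int_0^1\theta(u)^2\int A_u^2\lambda_u\mu_u\,dx_{-\ell}\,du .$$
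Let $K_\circ^\ell$ be the kernel of the Lebesgue projection on $\mathcal S_\ell$. The number $\kappa_n=K^\ell_\circ(z,z)$ is known and of order $1/h$.

**Theorem 3.2.** *Let $P\in\mathcal P$ satisfy (F.2), and assume (H.1) and (H.3). There is a deterministic sequence $b_n=O(h^k)$ such that*
$$\sqrt{n/\kappa_n}\,\{\hat\eta_{\psi,\ell}(z)-\eta_{\psi,\ell}(z)-b_n\}\xrightarrow{\ \mathcal L\ }\mathcal N(0,\sigma_\ell^2(z)).$$
*The same limit holds when $\hat\alpha$ is replaced by the true $\alpha$.*

**Remark 2.** Debbarh and Viallon assume additivity for a single $\psi$, whereas (2.2) requires it at every threshold $t\le1$ and conditionally on $D$. This is what we pay for removing their independence assumption. Our constants depend on $d$, although the exponents do not. The tuning uses $k$, $s$ and $L$, and we do not study adaptation.

The proof goes as follows. We first take $\alpha$ as known and compare (2.5)–(2.6) with their population versions (Lemma 5.2). We then show that the population residual determines $\alpha$ in a stable way, although the equation degenerates at time zero (Lemma 5.3). The lower bound uses two laws whose components differ by a common factor and whose observable hazards agree after time $\tau_n$.

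## 4. Application: construction of confidence intervals

### 4.1. Construction of confidence intervals

Let $V$ be the set of $x$ such that $x_\ell$ lies in the cell of $z$, and let $\sum_V$ denote summation over $X_i\in V$. Define $\hat\theta$ like $\theta$, replacing $\bar\mu$ and $\int_0^t\bar\lambda$ by
$$\hat\mu(u)=\frac1{nh}\sum_VR_i(u)\qquad\text{and}\qquad\hat\Lambda(t)=\frac1{nh}\sum_V\int_0^t\frac{dN_i}{\hat\mu}.$$
Then set
$$\hat\sigma^2=\frac1{nh}\sum_V\int_0^1\hat\theta(u)^2\hat A^{\hat\alpha}_{u-}(X_i)^2\,dN_i(u).$$

**Corollary 4.1.** *Assume the conditions of Theorem 3.2, $\sigma_\ell(z)>0$ and $nh^{2k+1}\to0$. Then the interval*
$$\Big[\hat\eta_{\psi,\ell}(z)\pm1.96\,\hat\sigma\sqrt{\kappa_n/n}\Big]$$
*has asymptotic level 95% for $\eta_{\psi,\ell}(z)$.*

For $s>3/2$, the bandwidth can be chosen so that the length exceeds $r_n$ by an arbitrarily slowly diverging factor.

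### 4.2. Illustration: a simple frailty model

Let $W$ be an unobserved fair Bernoulli variable, independent of $X$. Let $m$ be a smooth additive function with values in $(0,1/4]$ and at least two nonconstant components. Suppose that subjects drop out with hazard $\varrho W$, that $C'=1$, and that
$$P(Y>t\mid X,W)=1-t\,m(X)-\tfrac12W(1-e^{-\varrho t}).$$
With $\pi(t)=(1+e^{\varrho t})^{-1}$, we find
$$A_t=1-tm-\tfrac12\pi(t)(1-e^{-\varrho t}),\qquad \lambda_t=\{m+\tfrac12\varrho\pi(t)e^{-\varrho t}\}/A_t .$$
A method that relies on conditional independence estimates $\exp(-\int_0^t\lambda_u\,du)$. As $\varrho\to\infty$, this tends for $t>0$ to
$$(1-tm)\exp\Big(-\int_0^1\frac{y\,dy}{2+y+y^2}\Big)\approx0.85\,(1-tm).$$
For large $\varrho$, such a method understates every component by about 15%, whatever the sample size.

For each fixed $\varrho$, the function $\alpha$ is infinitely differentiable. Also $\lambda_t$ is a strictly convex function of $m$ for $t>0$, so (A) holds by Proposition 3.1. Under (F.1), our estimator therefore converges at the univariate rate.

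## 5. Proofs

The constants in $\lesssim$ and $O(\cdot)$ depend only on $d,k,s,L,Q$, the $q_j$ and the constants in (H.1–2). We write $\|\cdot\|_r$ for Lebesgue norms. All bandwidths satisfy $h\to0$ and $nh^2/\log n\to\infty$. We put $\varepsilon=(nh)^{-1/2}$, so that $\varepsilon^2\le n^{-1/2}$ for large $n$.

### 5.1. Preliminaries

*Proof of (2.4).* Let $\Gamma(t)=P(D>t)$, so that $P(Y\wedge D>t\mid x)=\Gamma(t)A_t(x)$. The positive factor $P(C'\ge u\mid x)$ cancels in the differential form of (2.3). Hence $P(Y\le t,Y\le D\mid x)=\int_0^t\Gamma\lambda A$. By the definition of $a$, $P(D\le t,D<Y\mid x)=\int_0^t\Gamma(\gamma A-a)$. Therefore $(\Gamma A)'=-\Gamma(\lambda A+\gamma A-a)$. Since $\Gamma'=-\gamma\Gamma$, we get $A'=a-\lambda A$. ∎

We record some consequences. We have $1/L\le A_t\le1$ and $L^{-2}\le\mu_t\le L$, and both functions are Lipschitz in $t$. The function $p_t=\lambda_tA_t$ is additive, with components $-\partial_t\eta_j\in\Sigma(k,L)$. Finally,
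$$\lambda_t=p_t+t\,g_t,\qquad g_t=\lambda_t(1-A_t)/t. \tag{5.1}$$
Since $\lambda_t=p_t/A_t$ and $1-A_t=\int_0^tp_u\,du-\alpha(t)$, the function $g_t$ is bounded and Lipschitz in $x$, with constants depending only on $d$ and $L$.

*Proof of Proposition 3.1.* By (5.1), $\operatorname{dist}(\lambda_t,\mathcal A)/t=\operatorname{dist}(g_t,\mathcal A)$, which is continuous on $(0,1]$. We have $g_t=\lambda_0^2-\lambda_0\alpha(t)/t+O(t)$, and $\lambda_0=p_0$ is additive. So the limit at $0$ is $\operatorname{dist}(\lambda_0^2,\mathcal A)$. It is positive exactly when $\lambda_0$ has at least two nonconstant components. This proves the equivalence.

Now let $\lambda_t$ be additive, and let $l_j$ and $A_j$ be the Lebesgue-centred components of $\lambda_t$ and $A_t$. As $\lambda_tA_t$ is additive, $l_i\otimes A_j+A_i\otimes l_j=0$ for $i\ne j$. If $A_1,A_2,A_3\neq0$, this gives $l_i=c_iA_i$ and $c_i+c_j=0$ for distinct $i,j\le3$. Hence $l_1=0$, and then every $l_j=0$. ∎

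Write $x_j\sim y_j$ when the two points lie in the same cell. A *slab* is a set $\{x:x_j\in I\}$ with $I$ a cell. The next lemma uses bivariate marginals in the manner of Mammen, Linton and Nielsen (1999).

**Lemma 5.1.** *Let $\rho$ be a measure that gives mass $O(h^2)$ to each intersection of two slabs in different directions, and satisfies $\int g^2d\rho\gtrsim\|g\|_2^2$ on $\mathcal S$. Let $\Pi,\Pi^j$ be the $L^2(\rho)$ projections on $\mathcal S,\mathcal S_j$, with kernels $K,K^j$. Then:*

*(a) $|K^j(x,y)|\lesssim h^{-1}\mathbb I\{x_j\sim y_j\}$ and $|K-\sum_jK^j|\lesssim1$;*

*(b) $\|(\Pi-\Pi^j)(\phi g)\|_\infty\lesssim\|\phi\|_\infty\|g\|_1$ for $g\in\mathcal S_j$;*

*(c) $\int_Vg^2d\rho\lesssim\int_Vg^2dx$ for $g\in\mathcal S$ and every slab $V$.*

*Proof.* We use the inequality $\sup_I|g|^r\lesssim h^{-1}\int_I|g|^r$, $r=1,2$, for polynomials on a cell $I$. Different cells are orthogonal, and $K^j(x,x)=\sup_{g\in\mathcal S_j}g(x)^2/\int g^2d\rho\lesssim1/h$. This gives the first bound in (a). For $g\in\mathcal S_j$ and $i\ne j$, it follows that
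$$\|\Pi^i(\phi g)\|_\infty+\int|\phi g|\,d\rho\lesssim\|\phi\|_\infty\,h\sum_I\sup_I|g|\lesssim\|\phi\|_\infty\|g\|_1. \tag{5.2}$$

Let $r=K(\cdot,y)-\sum_jK^j(\cdot,y)$. Then $\Pi^ir=-\sum_{j\ne i}\Pi^iK^j(\cdot,y)$ is bounded, by (5.2). Write $r=\sum_ir_i$ with Lebesgue-orthogonal $r_i\in\mathcal S_i$. Then
$$\|r\|_2^2\lesssim\int r^2d\rho=\sum_i\int(\Pi^ir)\,r_i\,d\rho\lesssim\|r\|_2 .$$
So $\|r\|_2\lesssim1$, and $r_i=\Pi^ir-\sum_{j\ne i}\Pi^ir_j$ is bounded. This proves (a). Part (b) follows from (a) and (5.2).

For (c), let $V=\{x_j\in I\}$ and write $g=\sum_ig_i$ with $g_i$ centred for $i\ne j$. Then $\int_Vg^2dx=\int_Ig_j^2+h\sum_{i\ne j}\|g_i\|_2^2$. By the mass bounds, each $\int_Vg_i^2d\rho$ is at most a constant times the corresponding term. ∎

The lemma applies to Lebesgue measure, whose kernel on $\mathcal S$ we denote by $K_\circ$. It applies to $\mu_t(x)dx$, for which we write $\langle\cdot,\cdot\rangle_t$, $\Pi_t$ and $K_t$.

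It also applies to $\langle\cdot,\cdot\rangle_{n,t}$ on the event $\Omega_t$ defined by two conditions:

- each intersection of two slabs in different directions contains at most $2Lnh^2$ of the $X_i$;
- $\langle g,g\rangle_{n,t}\ge\|g\|_2^2/(2L^2)$ for all $g\in\mathcal S$.

These events decrease with $t$, and their indicators $\mathbb I_t$ form a predictable process. We have $P(\Omega_1)\to1$ uniformly over $\mathcal P$. The first condition follows from Bernstein's inequality. For the second, the empirical Gram matrix in a Lebesgue-orthonormal basis has mean squared Frobenius error at most $n^{-1}\mathbb EK_\circ(X,X)^2\lesssim(nh^2)^{-1}$.

All these kernels are $O(\bar K)$, where $\bar K(x,y)=1+h^{-1}\sum_j\mathbb I\{x_j\sim y_j\}$. In particular, $\Pi_t$ is bounded on $L^1$ and on $L^\infty$. It is also Lipschitz in $t$ as an operator on $L^\infty$, because
$$(\Pi_t-\Pi_u)g=\int K_t(\cdot,y)(\Pi_u^\perp g)(y)(\mu_t-\mu_u)(y)\,dy .$$

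### 5.2. Proof of the upper bounds in Theorem 3.1

#### 5.2.1. The case where $\alpha$ is known

Put $w_t=\Pi_t^\perp w$ and $J_t(g)=\langle w_t,\lambda_tg\rangle_t$. The population versions of (2.5) and (2.6) are
$$B_t^\beta=1+\beta(t)-\int_0^t\Pi_u(\lambda_uB_u^\beta)\,du,\qquad T^\beta(t)=\int_0^tJ_u(B_u^\beta)\,du .$$
Let $U(t,v)$ be the solution operator of $\dot g=-\Pi_t(\lambda_tg)$ on $\mathcal S$. By Gronwall's inequality it is bounded on $L^1$ and $L^\infty$, and
$$\|B_t^\beta-B_t^\alpha\|_\infty\lesssim\|\beta-\alpha\|_\infty. \tag{5.3}$$
Piecewise Taylor approximation gives $\|\Pi_t^\perp p_t\|_\infty\lesssim h^k$. By (2.4),
$$B_t^\alpha-A_t=\int_0^t\{\Pi_u^\perp p_u-\Pi_u(\lambda_u(B^\alpha_u-A_u))\}\,du.$$
Therefore
$$\|B_t^\alpha-A_t\|_\infty+\|\Pi_t^\perp(\lambda_tB_t^\alpha)\|_\infty+|J_t(B_t^\alpha)|\lesssim h^k. \tag{5.4}$$

To take expectations, we modify the estimators outside $\Omega_1$. When $\mathbb I_u=0$, we replace the increments of the sums in (2.5) and (2.6) by $\Pi_u(\lambda_u\hat A^\beta_u)du$ and $J_u(\hat A^\beta_u)du$. This does not affect statements in probability.

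Let $\hat U(t,v)$ be the solution operator of the homogeneous part of the modified equation (2.5). By linearity,
$$\hat A_t^\beta-B_t^\beta=\Delta_{t,0}+\int_0^t\Delta_{t,v}\,\beta'(v)\,dv,\qquad\Delta_{t,v}=\hat U(t,v)1-U(t,v)1. \tag{5.5}$$
The same superposition holds for $\hat T^\beta-T^\beta$.

In the next lemma, $(\hat B,B)$ is either $(\hat A^\alpha,B^\alpha)$, or $(\hat U(\cdot,v)1,U(\cdot,v)1)$ with time integrals starting at $v$. The corresponding residuals are $(\hat T,T)$, and $\Delta=\hat B-B$. For a random function $g$, set
$$[g]=\sup_x\{\mathbb Eg(x)^2\}^{1/2},\qquad\mathbb D_tg=\langle g,1\rangle_{n,t}-\langle g,1\rangle_t .$$
Set also $\mathcal R_t(\phi)=\mathbb I_t\,\mathbb D_t\{\phi\,\hat\Pi_t^\perp(\lambda_t\hat B_t)\}$.

**Lemma 5.2.** *Uniformly in $t$ and $v$, and for deterministic $\phi$,*
$$[\Delta_t]\lesssim\varepsilon, \tag{5.6}$$
$$\mathbb E|\mathcal R_t(\phi)|\lesssim\|\phi\|_2\big\{n^{-1/2}\|\Pi_t^\perp(\lambda_tB_t)\|_\infty+\varepsilon^2\big\}, \tag{5.7}$$
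$$\mathbb E\sup_{u\le t}|\hat T(u)-T(u)|\lesssim\sqrt{t/n}. \tag{5.8}$$

*Proof.* The processes $M_i(t)=N_i(t)-\int_0^tR_i(u)\lambda_u(X_i)du$ are orthogonal martingales. Omitting time indices,
$$d\Delta=-\Pi(\lambda\Delta)\,dt-\mathbb I\,(\hat\Pi-\Pi)(\lambda\hat B)\,dt-\frac{\mathbb I}{n}\sum_i\hat K(\cdot,X_i)\hat B_-(X_i)\,dM_i. \tag{5.9}$$

*Proof of (5.6).* Let $g\in\mathcal S$ be random. By Cauchy–Schwarz and Lemma 5.1(c), both $|\Pi(\lambda g)(x)|^2$ and $\mathbb I|\hat\Pi(\lambda g)(x)|^2$ are $O(\int\bar K(x,y)g(y)^2dy)$. Hence
$$[\Pi(\lambda g)]+[\mathbb I\,\hat\Pi(\lambda g)]\lesssim[g].$$
The function $r=\Pi^\perp(\lambda B)$ is deterministic, bounded and orthogonal to $\mathcal S$. So
$$(\hat\Pi-\Pi)(\lambda B)=\hat\Pi r=\int\hat K(\cdot,y)\,\mathbb D\{rK_\circ(\cdot,y)\}\,dy .$$
Since $\mathbb E(\mathbb D\phi)^2\lesssim\|\phi\|_2^2/n$, we obtain $[\mathbb I\,\hat\Pi r]\lesssim\varepsilon$.

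As $\bar K^2\lesssim\bar K/h$, Lemma 5.1(c) shows that the martingale in (5.9) has second moment $O(\varepsilon^2\int[\hat B_u]^2du)$ at each point. Therefore $[\Delta_t]^2\lesssim\varepsilon^2+\int^t[\Delta_u]^2du$. For fixed $n$ the modified process is bounded, so Gronwall's inequality gives (5.6).

*Proof of (5.7).* A random $g\in\mathcal S$ equals $\int K_\circ(\cdot,y)g(y)dy$. Consequently
$$\mathbb E|\mathbb D(\phi g)|\lesssim n^{-1/2}[g]\Big(\int\|\phi K_\circ(\cdot,y)\|_2^2\,dy\Big)^{1/2}\lesssim\varepsilon\|\phi\|_2[g].$$
Now write $\hat\Pi^\perp(\lambda\hat B)=r+\lambda\Delta-\hat\Pi(\lambda\Delta+r)$. The first term contributes $O(n^{-1/2}\|\phi\|_2\|r\|_\infty)$. The other two contribute $O(\varepsilon^2\|\phi\|_2)$, by the last display applied to $(\phi\lambda,\Delta)$ and to $(\phi,\mathbb I\,\hat\Pi(\lambda\Delta+r))$.

*Proof of (5.8).* Let $F$ be a deterministic linear functional on $\mathcal S$, and set
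$$\phi_u(y)=FU(t,u)K_u(\cdot,y),\qquad\hat\phi_u(y)=FU(t,u)\hat K_u(\cdot,y).$$
Then $\phi_u\in\mathcal S$, and $FU(t,u)g=\langle\phi_u,g\rangle_u$ for $g\in\mathcal S$. For $\phi\in\mathcal S$ and bounded $\chi$, we have on $\Omega_u$
$$\langle\phi,(\hat\Pi_u-\Pi_u)\chi\rangle_u=-\langle\phi,\hat\Pi_u^\perp\chi\rangle_u=\mathbb D_u(\phi\,\hat\Pi_u^\perp\chi).$$
Variation of constants in (5.9) thus yields
$$F\Delta_t=-\int^t\mathcal R_u(\phi_u)\,du-\frac1n\sum_i\int^t\mathbb I_u\hat\phi_u(X_i)\hat B_{u-}(X_i)\,dM_i(u). \tag{5.10}$$
If $|Fg|\lesssim\|g\|_1$, then $\phi_u$ and $\mathbb I_u\hat\phi_u$ are bounded. In that case (5.6), (5.7) and Lemma 5.1(c) give $\mathbb E|F\Delta_t|\lesssim n^{-1/2}$. This applies to each coordinate of $J_t$.

On $\Omega_u$, the drift of $\hat T$ is $\langle w_u,\hat\Pi_u^\perp(\lambda_u\hat B_u)\rangle_{n,u}=J_u(\hat B_u)+\mathcal R_u(w_u)$. Hence, in all cases,
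$$d(\hat T-T)=\{J_u(\Delta_u)+\mathcal R_u(w_u)\}\,du+\frac{\mathbb I_u}n\sum_i(\hat\Pi_u^\perp w)(X_i)\hat B_{u-}(X_i)\,dM_i .$$
The drift has expected norm $O(n^{-1/2})$, and the martingale has variance $O(t/n)$. Doob's inequality gives (5.8). ∎

By (5.4) and (5.6), the estimator that uses the true $\alpha$ has error $O_P(\varepsilon+h^k)$.

#### 5.2.2. The case where $\alpha$ is unknown

Take $h=h_0$ and write $\tau=\tau_n$. For large $n$,
$$h_0\le\tau^{s+1}=(n\tau)^{-1/2}\le\tau^2 .$$

**Lemma 5.3.** *For large $n$, every $\beta\in\Sigma(s,L)$ with $\beta(0)=0$ satisfies*
$$\|\beta-\alpha\|_\infty\lesssim\tau^{-1}\|T^\beta-T^\alpha\|_*+\tau^s .$$

*Proof.* The vector $\mathbf c(t)=J_t(1)$ is Lipschitz in $t$. We first show that
$$|\mathbf c(t)|\asymp t,\qquad\tau\le t\le1. \tag{5.11}$$
By (5.1), $\mathbf c(t)=t\langle w,e\rangle_t+O(h_0)$ with $e=\Pi_t^\perp g_t$. By (A), $\langle e,e\rangle_t\ge L^{-4}$. Since $g_t$ is uniformly bounded and Lipschitz, for $Q$ large enough there is a bounded vector $\mathbf b$ with $\|g_t-\mathbf b^\top w\|_\infty\le L^{-2}/2$. Then
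$$\langle e,e\rangle_t=\langle g_t,e\rangle_t\le|\mathbf b|\,|\langle w,e\rangle_t|+\tfrac12\langle e,e\rangle_t,$$
which proves (5.11).

Set $\xi=\beta-\alpha$, $H=B^\beta-B^\alpha$, $G=T^\beta-T^\alpha$ and $\rho=\|G\|_*$. Set also
$$\bar\xi(t)=\frac1t\int_0^t\xi,\qquad\xi^*(t)=\sup_{[0,t]}|\xi|,\qquad\Xi(t)=\int_0^t\xi^* .$$
From $H_t=\xi(t)-\int_0^t\Pi_u(\lambda_uH_u)du$ we get $\|H_t-\xi(t)\|_\infty\lesssim\Xi(t)$. Since $\Pi_u\lambda_u$ is Lipschitz in $u$, it follows that, in sup norm,
$$H_t=\xi(t)-t\bar\xi(t)\,\Pi_t\lambda_t+O(t\,\Xi(t)).$$
In the same way, $B_t^\alpha=1+\alpha(t)-t\,\Pi_t\lambda_t+O(t^2)$.

Let $t\ge\tau$. Applying $J_t$ to the expansion of $B_t^\alpha$, and using (5.4) and (5.11), gives $tJ_t(\Pi_t\lambda_t)=\mathbf c(t)+O(t^2)$. Applying $J_t$ to the expansion of $H_t$ then gives
$$G'(t)=\mathbf c(t)\{\xi(t)-\bar\xi(t)\}+O(t\,\Xi(t)).$$
Let $\omega=\mathbf c/|\mathbf c|^2$, so that $|\omega|\lesssim1/t$ and $|\omega'|\lesssim1/t^2$. On $[\tau,1]$ we obtain
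$$t\bar\xi'(t)=\xi(t)-\bar\xi(t)=\omega(t)^\top G'(t)+O(\Xi(t)). \tag{5.12}$$
Divide by $t$ and integrate from $\tau$. We have $\Xi(u)/u\le\xi^*(u)$ and $|G(u)|\le\rho u$. An integration by parts therefore gives $\bar\xi(t)=\bar\xi(\tau)+O(\rho/\tau+\Xi(t))$. Returning to (5.12),
$$\xi(u)=\bar\xi(\tau)+\omega(u)^\top G'(u)+O(\rho/\tau+\Xi(u)),\qquad\tau\le u\le1. \tag{5.13}$$

Now fix any $t\in[0,1]$, and an interval of length $\tau$ inside $[\tau,1]\cap[t-2\tau,t+2\tau]$. Choose a smooth kernel $\zeta$ supported in that interval, with $|\zeta|\lesssim\tau^{-1}$ and $|\zeta'|\lesssim\tau^{-2}$, that reproduces the value at $t$ of every polynomial of degree less than $s$. A rescaled bump multiplied by a suitable polynomial will do. Then $\int\zeta\xi=\xi(t)+O(\tau^s)$, and $|\int\zeta\omega^\top G'|\lesssim\rho/\tau$ by parts. So (5.13) gives
$$\xi(t)=\bar\xi(\tau)+O\big(\rho/\tau+\tau^s+\tau\xi^*(1)+\Xi(t)\big),\qquad0\le t\le1 .$$
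Since $\xi(0)=0$, the case $t=0$ bounds $\bar\xi(\tau)$. Hence
$$\xi^*(t)\lesssim\rho/\tau+\tau^s+\tau\xi^*(1)+\int_0^t\xi^* .$$
Gronwall's inequality and $\tau\to0$ complete the proof. ∎

All candidates satisfy $|\beta'|\le L$. So (5.8) and superposition give
$$\mathbb E\sup_\beta\sup_{u\le t}|\hat T^\beta(u)-T^\beta(u)|\lesssim\sqrt{t/n}.$$
Summing over the dyadic values $t=2^j\tau\wedge1$, we get $\mathbb E\sup_\beta\|\hat T^\beta-T^\beta\|_*\lesssim(n\tau)^{-1/2}$. By (5.4), $\|T^\alpha\|_*\lesssim h_0$. The definition of $\hat\alpha$ now gives, on $\Omega_1$,
$$\|T^{\hat\alpha}-T^\alpha\|_*\le2\sup_\beta\|\hat T^\beta-T^\beta\|_*+2\|T^\alpha\|_*=O_P\big((n\tau)^{-1/2}+h_0\big). \tag{5.14}$$
By Lemma 5.3, $\|\hat\alpha-\alpha\|_\infty=O_P(\tau^s)$.

Return to the bandwidth $h$ of the second step. By (5.5),
$$\hat A_t^{\hat\alpha}-A_t=(\hat A_t^\alpha-B_t^\alpha)+\int_0^t\Delta_{t,v}\,(\hat\alpha-\alpha)'(v)\,dv+(B_t^{\hat\alpha}-B_t^\alpha)+(B_t^\alpha-A_t). \tag{5.15}$$
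Apply $\mathcal I$ and integrate against $\nu$. By (5.6), (5.3) and (5.4), the four terms are respectively
$$O_P(\varepsilon),\qquad\|(\hat\alpha-\alpha)'\|_\infty\,O_P(\varepsilon),\qquad O_P(\tau^s),\qquad O(h^k).$$
As $\|(\hat\alpha-\alpha)'\|_\infty\le2L$, this proves (i).

For the upper bound in (iii), restrict the first step to candidates that vanish on $[0,t_1]$, and replace $\tau_n$ by $t_1$. Constants may now depend on $t_1$. Use the notation of Lemma 5.3 with $\beta=\hat\alpha$, and put $\Upsilon(t)=\sup_{u\le t}|\int_0^u\xi|$. By (5.14), $\sup|G|=O_P(h_0)$.

Integrating $\int_0^t\xi(u)\Pi_u\lambda_u\,du$ by parts and applying Gronwall's inequality gives $\|H_t-\xi(t)\|_\infty\lesssim\Upsilon(t)$, for either bandwidth. For $t\ge t_1$ and bandwidth $h_0$,
$$\xi(t)=\omega(t)^\top\{G'(t)-J_t(H_t-\xi(t))\}.$$
Hence $\Upsilon(t)\lesssim\sup|G|+\int_0^t\Upsilon$, and $\Upsilon(1)=O_P(h_0)$. Since $\mathcal I$ annihilates constants, the third term of (5.15) now contributes $O_P(n^{-1/2}\log n)$. ∎

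### 5.3. Proof of Theorem 3.2 and Corollary 4.1

Let $b_n$ be the contribution of the last term of (5.15). The third term contributes $o_P(\varepsilon)$, by (H.3). Condition (H.3) forces $s>1$, so $\Sigma(s,L)$ is compact in $C^1$. Thus $\|(\hat\alpha-\alpha)'\|_\infty=o_P(1)$, and the second term also contributes $o_P(\varepsilon)$.

For the first term, take $F=\mathcal I$ in (5.10) and integrate against $\nu(dt)$. We keep the notation $\phi_u,\hat\phi_u$ for the integrated weights. Let $U^j$ be the solution operator of $\dot g=-\Pi_t^j(\lambda_tg)$ on $\mathcal S_j$. It acts on each cell separately. For $g\in\mathcal S_j$, Lemma 5.1(b) and Gronwall's inequality give
$$\|U(t,u)g-U^j(t,u)g\|_\infty\lesssim\|g\|_1 .$$
For such $g$ we also have $\mathcal Ig=\mathbb I\{j=\ell\}g(z)+O(\|g\|_1)$. By Lemma 5.1(a), it follows that on $\Omega_u$
$$\hat\phi_u(y)=\int_{[u,1]}\{U^\ell(t,u)\hat K_u^\ell(\cdot,y)\}(z)\,\nu(dt)+O(1),$$
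and likewise for $\phi_u$. In particular, both weights are $O(1+h^{-1}\mathbb I_V)$, with $V$ as in Section 4.1. By (5.4) and (5.7), the drift in (5.10) has expected absolute value
$$O\big(h^{-1/2}(n^{-1/2}h^k+\varepsilon^2)\big)=o(\varepsilon).$$

Consider the polynomials on the cell of $z$, in a Lebesgue-orthonormal basis. By (F.2), the matrices of $\langle\cdot,\cdot\rangle_u$ and $\langle\cdot,\lambda_u\,\cdot\rangle_u$ tend to $\bar\mu(u)\,\mathrm{Id}$ and $\bar\mu(u)\bar\lambda(u)\,\mathrm{Id}$. The matrix of $\langle\cdot,\cdot\rangle_{n,u}$ tends to $\bar\mu(u)\,\mathrm{Id}$ in probability. So $U^\ell(t,u)\to e^{-\int_u^t\bar\lambda}\,\mathrm{Id}$ on this space, and
$$\mathbb I_u\,|\hat\phi_u-\theta(u)K^\ell_\circ(z,\cdot)|\lesssim1+e_n(u)h^{-1}\mathbb I_V ,$$
where $e_n(u)$ is bounded and tends to $0$ in probability.

In the martingale of (5.10), first replace $\hat A_{u-}^\alpha$ by $A_u$. By (5.4), (5.6) and Lemma 5.1(c), the error has variance $O(\varepsilon^2(\varepsilon^2+h^{2k}))$. Next replace $\hat\phi_u$ by $\theta(u)K^\ell_\circ(z,\cdot)$. This error has variance $O(n^{-1}+\varepsilon^2\int\mathbb Ee_n^2)=o(\varepsilon^2)$. On $\Omega_1$, what remains is
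$$-\frac1n\sum_iK_\circ^\ell(z,X_{i\ell})\int_0^1\theta(u)A_u(X_i)\,dM_i(u).$$
The summands are independent, centred and bounded by $O(\varepsilon^2)$. By (F.2), the sum has variance $(\kappa_n/n)\{\sigma_\ell^2(z)+o(1)\}$. Lindeberg's theorem proves Theorem 3.2.

For Corollary 4.1 we have $b_n=o(\varepsilon)$, so it suffices to show that $\hat\sigma^2\to\sigma_\ell^2(z)$ in probability. The monotone processes $\hat\mu$ and $(nh)^{-1}\sum_VN_i$ converge pointwise in probability to continuous limits, hence uniformly. So $\hat\Lambda$ and $\hat\theta$ are uniformly consistent. By (5.5),
$$|\hat A_{u-}^{\hat\alpha}-B_u^{\hat\alpha}|\le|\Delta_{u-,0}|+L\int_0^u|\Delta_{u-,v}|\,dv .$$
The right side is predictable. By (5.6) and Lemma 5.1(c), the integral of its square against $(nh)^{-1}\sum_V\mathbb I_u\,dN_i(u)$ has expectation $O(\varepsilon^2)$. Moreover $\sup_u\|B_u^{\hat\alpha}-A_u\|_\infty=o_P(1)$. We may therefore replace $\hat\theta$ and $\hat A^{\hat\alpha}$ by $\theta$ and $A$ in $\hat\sigma^2$, and Chebyshev's inequality concludes. ∎

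### 5.4. Proof of the lower bounds and of Proposition 3.2

We first realize a given pair $(A,a)$ by a law of the model. Let $A_t$ be additive, smooth and nonincreasing in $t$, with $A_0=1$ and $A_1\ge1/2$. Let $a$ be continuous with values in $[0,1/4]$. Take $X$ uniform and $D$ standard exponential, independent of each other, and set
$$P(Y>t\mid X=x,D=v)=A_t(x)-a(v)\mathbb I\{v\le t\},\qquad t\le1, \tag{5.16}$$
with the remaining mass at $Y=2$. The last term is a shock that causes failure at time $D$. Given $X$, let $C'\le1$ be independent of $(Y,D)$, with hazard $a(t)/A_t(X)$ on $[0,1)$.

Then (2.1) and (2.2) hold, the functions $A$ and $a$ of Section 2 are the given ones, and $\lambda=(a-\partial_tA)/A$. The observable hazard of censoring is $(A-a)/A+a/A=1$. The law of the data therefore depends on $\lambda$ alone. For two such laws with hazards bounded above and away from zero, the Kullback–Leibler divergence is
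$$\mathrm{KL}=\iint\Big(\lambda\log\frac\lambda{\tilde\lambda}-\lambda+\tilde\lambda\Big)\mu\,dx\,dt\lesssim\iint(\lambda-\tilde\lambda)^2dx\,dt .$$
If $n\,\mathrm{KL}\le1/2$, Pinsker's inequality bounds the total variation distance between the two samples by $1/2$. Under one of the two laws, any estimator then errs by at least half the difference of the targets, with probability at least $1/4$.

*A family of laws.* Assume $\ell=1$. For an additive $m$ and a smooth $\varphi$ with $\varphi(0)=0$ and $\varphi'(0)=1$, take
$$A_t=\varphi'(t)-\varphi(t)m,\qquad a=\varphi''.$$
Then
$$\lambda_t=\frac m{1-m\,\varphi(t)/\varphi'(t)},\qquad\alpha=\varphi'-1,\qquad\eta_{\psi,1}(z)=-\mathcal Im\int\varphi\,d\nu. \tag{5.17}$$
The reference law has $\varphi(t)=t+t^2/200$ and $m(x)=(1+x_1^j+x_2)/10$. We choose $j\in\{1,2\}$ so that $\mathcal Im\ne0$, which is possible because $q_1$ has positive variance. The inequalities required of $(A,a)$ hold strictly.

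The second derivative of $\lambda_t$ with respect to $m$ is at least $2\varphi/\varphi'\gtrsim t$. So the mixed difference of $\lambda_t$ in $(x_1,x_2)$ has $L^2$ norm $\gtrsim t$. Mixed differencing is bounded on $L^2$ and annihilates $\mathcal A$, and (A) follows. This argument also applies to the two perturbations below.

*The term $n^{-s/(2s+3)}$.* Let $\chi\ge0$ be smooth, equal to $0$ near $0$ and to $1$ on $[1,\infty)$. With $\tau=\tau_n$ and a small $c>0$, replace $\varphi$ by
$$\tilde\varphi(t)=\varphi(t)\{1+c\tau^s\chi(t/\tau)\}.$$
For each $i\ge1$, $(\tilde\varphi-\varphi)^{(i)}=O(c\tau^{s+1-i})$. Thus $\tilde a-a=O(c)$, the Hölder norm of order $s$ of $\tilde\alpha-\alpha$ is $O(c)$, and $\tilde\varphi/\tilde\varphi'$ is uniformly Lipschitz. Both laws belong to $\mathcal P$ for small $c$ and large $L$.

The ratios $\tilde\varphi/\tilde\varphi'$ and $\varphi/\varphi'$ coincide on $[\tau,1]$, and differ by $O(c\tau^{s+1})$ on $[0,\tau]$. By (5.17),
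$$n\,\mathrm{KL}\lesssim c^2n\tau^{2s+3}=c^2 .$$
The targets differ by at least $c\tau^s|\mathcal Im|\int_{[\tau,1]}\varphi\,d\nu$, which is of order $n^{-s/(2s+3)}$.

*The term $n^{-k/(2k+1)}$.* Keep $\varphi$, and add $ch^k\zeta((x_1-z)/h)$ to $m$. Here $h=n^{-1/(2k+1)}$ and $\zeta$ is a smooth bump with $\zeta(0)=1$. The new law lies in $\mathcal P$, we have $n\,\mathrm{KL}\lesssim c^2$, and $\mathcal Im$ changes by $ch^k(1+O(h))$. This completes the proof of (ii). The same perturbation with $\varphi(t)=t$ has $\alpha=0$, and gives the lower bound in (iii). ∎

*Proof of Proposition 3.2.* For (i), let $m=(1+x_1)/10$. Compare $(A,a)=(1-tm,0)$ with
$$\tilde A_t=1-tm+c\int_0^t\frac{1-tm}{1-um}\,du,\qquad\tilde a=c .$$
For small $c>0$ both pairs can be realized, and both give $\lambda_t=m/(1-tm)$. For $t>0$ the integral is strictly decreasing in $m$, so the first components differ.

For (ii), subtract $c(t-v)_+$ from the right side of (5.16) in the reference law. This alters the law of $Y$ only after the drop-out time. It leaves $A$, $a$ and the law of the data unchanged, and it decreases $\mathbb E\psi(Y)$. ∎

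## References

Aalen, O. O. (1989). A linear regression model for the analysis of life times. *Statist. Med.* 8, 907–925.

Abbring, J. H. and van den Berg, G. J. (2003). The identifiability of the mixed proportional hazards competing risks model. *J. R. Stat. Soc. B* 65, 701–710.

Beran, R. (1981). Nonparametric regression with randomly censored survival data. Technical report, University of California, Berkeley.

Czado, C. and Van Keilegom, I. (2023). Dependent censoring based on parametric copulas. *Biometrika* 110, 721–738.

Debbarh, M. and Viallon, V. (2006). Asymptotic normality for estimators of the additive regression components under random censorship. arXiv:math/0612507.

Deresa, N. W. and Van Keilegom, I. (2024). Copula based Cox proportional hazards models for dependent censoring. *J. Amer. Statist. Assoc.* 119, 1044–1054.

Escanciano, J. C., Jacho-Chávez, D. and Lewbel, A. (2016). Identification and estimation of semiparametric two-step models. *Quant. Econ.* 7, 561–589.

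Gill, R. D. and Johansen, S. (1990). A survey of product-integration with a view toward application in survival analysis. *Ann. Statist.* 18, 1501–1555.

Heckman, J. J. and Honoré, B. E. (1989). The identifiability of the competing risks model. *Biometrika* 76, 325–330.

Hiabu, M., Lo, S. M. S. and Wilke, R. A. (2025). Identifiability and estimation of the competing risks model under exclusion restrictions. arXiv:2309.01465.

Horowitz, J. L. (1999). Semiparametric estimation of a proportional hazard model with unobserved heterogeneity. *Econometrica* 67, 1001–1028.

Lee, S. and Lewbel, A. (2013). Nonparametric identification of accelerated failure time competing risks models. *Econometric Theory* 29, 905–919.

Linton, O. and Nielsen, J. P. (1995). A kernel method of estimating structured nonparametric regression based on marginal integration. *Biometrika* 82, 93–100.

Mammen, E., Linton, O. and Nielsen, J. P. (1999). The existence and asymptotic properties of a backfitting projection algorithm under weak conditions. *Ann. Statist.* 27, 1443–1490.

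Newey, W. K. (1994). Kernel estimation of partial means and a general variance estimator. *Econometric Theory* 10, 233–253.

Shih, J.-H., Lo, S. M. S. and Wilke, R. A. (2026). Nonparametric regression with dependent censoring or competing risks. arXiv:2603.22914.

Stone, C. J. (1985). Additive regression and other nonparametric models. *Ann. Statist.* 13, 689–705.

Tchetgen Tchetgen, E. J. and Wirth, K. E. (2017). A general instrumental variable framework for regression analysis with outcome missing not at random. *Biometrics* 73, 1123–1131.

Tedesco, L. (2026). Nonparametric identification and estimation of Archimedean copula models for dependent censoring with one excluded covariate. arXiv:2612.01374.

Tsiatis, A. (1975). A nonidentifiability aspect of the problem of competing risks. *Proc. Natl. Acad. Sci. USA* 72, 20–22.

Wang, L. and Tchetgen Tchetgen, E. J. (2018). Bounded, efficient and multiply robust estimation of average treatment effects using instrumental variables. *J. R. Stat. Soc. B* 80, 531–550.

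Willems, I., Beyhum, J. and Van Keilegom, I. (2025). Bounds for the regression parameters in dependently censored survival models. arXiv:2503.11210.

Zheng, M. and Klein, J. P. (1995). Estimates of marginal survival for dependent competing risks based on an assumed copula. *Biometrika* 82, 127–138.
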